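# Optimal Subsampling for Calibrating Computer Models That Need a Spin-up

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subsampling speeds up calibration when each selected observation costs one evaluation of the computer model. A time-stepping model must first be run through $w$ earlier steps, which neighbouring observations can share. We determine how to subsample when the budget counts simulated steps. For small sampling fractions, the minimax first-order mean squared error over all nonnegative unbiased weighting schemes is given by a convex program, and it is attained by sampling runs independently. The known optimal Poisson probabilities remain optimal exactly when a bound $\eta^2$ on the serial correlation of the scores is at least $w/(w+2)$. Otherwise they lose a factor that can approach $w+1$. For a perfect model we solve the problem exactly at every budget: the optimal probabilities come from the square roots of the slopes of a taut string. For stationary records, their gain over uniform sampling decays like $w^{-2}$, and we find the constant.

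## 1 Introduction

A computer model usually has parameters that must be tuned against physical observations. This task, called *calibration*, has Bayesian (Kennedy and O'Hagan, 2001) and frequentist (Tuo and Wu, 2015; Wong et al., 2017) solutions. These need the model output at every observation, which is costly for long records. Lv, Wang and Yu (2022) therefore brought optimal subsampling (Wang et al., 2018; Yu et al., 2022) to calibration. They select observations independently and minimize an inverse probability weighted least squares (IPWLS) loss. Their mV probabilities minimize the asymptotic mean squared error for a given expected number of observations.

Counting observations is appropriate when each output can be computed on its own. The last case study of Lv et al. points to a setting where it cannot. The VarKarst-R model (Hartmann et al., 2015) carries the water stored in soil and epikarst from one day to the next. To obtain one day's output from such a model, one starts it from a default state $w$ days earlier and lets it forget that state. With this *spin-up*, an isolated observation costs $w+1$ steps, while its neighbour costs only one more. Which observations should then be selected, and with which weights?

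Several schemes address this cost. Hydrologists calibrate on selected events or short periods (Singh and Bárdossy, 2012; Razavi and Tolson, 2013). Aicher et al. (2019) estimate gradients of state space models from buffered subsequences. Quiroz et al. (2026) consider recursions that must be run up to the largest sampled index, and tune a family of decaying probabilities to balance cost against variance. These works propose or tune particular schemes. We know of no result that identifies the best scheme under a spin-up cost.

This work contributes the following.

- We find the minimax risk over all nonnegative unbiased weighting schemes, and a design that attains it. The relative gap between the bounds vanishes with the sampling fraction, uniformly in $w$ and in the model discrepancy.
- We give the exact threshold at which mV subsampling stops being optimal, and its worst loss below the threshold.
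- For perfect models we give the optimal design at every budget, computable in linear time.
- We show that a long spin-up removes the benefit of nonuniform sampling from stationary records. For perfect models we obtain the exact rate and constant.

Some tools come from elsewhere. Our convex program is a variant of the latent group norm of Jacob et al. (2009) and Obozinski and Bach (2012), and equals it for perfect models. Spreading a load evenly under deadlines is a classical scheduling problem (Yao et al., 1995; Zafer and Modiano, 2009). Lifshits and Podchishchailov (2024) obtained the constant $\pi^2/24$ for the energy of a Brownian taut string by means of truncated variation, and our proof of Theorem 5 follows that idea.

Section 2 describes the model and its cost. Section 3 introduces the estimator and derives the optimal designs. Section 4 treats implementation, Section 5 gives examples, and Section 6 concludes. Proofs are in the Supplementary Material.

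## 2 Preliminaries

The physical observations are $y_t^p=\zeta_t+e_t$, $t=1,\dots,n$, where the errors are independent with mean zero and variance $\sigma^2$. The computer model has output $y_t^s(\theta)$, with $\theta\in\Theta\subset\mathbb R^q$. The full-data estimator $\hat\theta$ minimizes
$$l(\theta)=\frac1n\sum_{t=1}^n\{y_t^p-y_t^s(\theta)\}^2 .$$
Put $J=\nabla^2l(\hat\theta)$ and define the *scores*
$$\psi_t=2\{y_t^p-y_t^s(\hat\theta)\}\,J^{-1}\nabla y_t^s(\hat\theta).$$
The mV probabilities of Lv et al. (2022, Theorem 2) are proportional to $\|\psi_t\|$, truncated at one.

The model advances one step at a time, and its inputs are available from step $1-w$ on. An output at time $t$ may be used only if all steps in the window $D_t=\{t-w,\dots,t\}$ have been simulated in succession. We denote that output by $\hat y_t^s(\theta)$. One evaluation of a loss based on $S\subset\{1,\dots,n\}$ thus costs
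$$C(S)=|D(S)|,\qquad D(S)=\bigcup_{t\in S}D_t .$$

A *design* is a random vector $W=(W_1,\dots,W_n)$ with $W_t\ge0$ and $\mathrm EW_t=1$. Its coordinates may be dependent in any way. It has *budget* $r$ if $\mathrm E\,C(\{t:W_t>0\})\le r$. The IPWLS estimator is
$$\tilde\theta=\arg\min_{\theta\in\Theta}\frac1n\sum_{t=1}^nW_t\{y_t^p-\hat y_t^s(\theta)\}^2 .$$
The setting of Lv et al. is $w=0$, with independent $W_t\in\{0,1/\pi_t\}$.

## 3 Calibration via Subsampling of Runs

### 3.1 IPWLS Calibration with Runs

A *run* is an interval $I\subset\{1,\dots,n\}$, and simulating it costs $|I|+w$ steps. We allow candidate runs to overlap. Each has a rate $\nu_I>0$ and a *taper* $\omega^I\ge0$ supported on $I$, with $\sum_I\omega_t^I=1$ for every $t$.

> **Algorithm 1 (IPWLS calibration with runs).**
> 1. Draw independent counts $N_I\sim\mathrm{Poisson}(\nu_I)$.
> 2. Set $W_t=\sum_IN_I\,\omega_t^I/\nu_I$.
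> 3. Compute $\tilde\theta$, simulating only the runs with $N_I>0$ and their spin-ups.

The expected cost is at most $\sum_I\nu_I(|I|+w)$.

### 3.2 Asymptotic Properties

In this subsection we condition on the data and let $n\to\infty$. The spin-up and the design may depend on $n$. Put
$$\psi^I=\sum_t\omega_t^I\psi_t,\qquad \Sigma=\frac1{n^2}\sum_I\frac{\psi^I(\psi^I)^T}{\nu_I},\qquad \Delta=\max_I\frac{\sum_t\omega_t^I}{n\nu_I},$$
and let $\lambda_n>0$ be the smallest eigenvalue of $\Sigma$. We assume the following.

- **(H.1)** $\Theta$ is compact and convex, and $\hat\theta$ converges to an interior point $\theta^*$. For each $\epsilon>0$, $\liminf_n\inf_{\|\theta-\hat\theta\|\ge\epsilon}\{l(\theta)-l(\hat\theta)\}>0$. The eigenvalues of $J$ are bounded away from zero.
- **(H.2)** The outputs $y_t^s$ and their first three derivatives are uniformly bounded, and $n^{-1}\sum_t|y_t^p|^4=O(1)$.
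- **(H.3)** Uniformly in $t$, $\theta$ and the starting step, $|\hat y_t^s-y_t^s|+\|\nabla\hat y_t^s-\nabla y_t^s\|\le\epsilon_n$, where $\epsilon_n^2=o(\lambda_n)$.
- **(H.4)** $\Delta^{4/3}=o(\lambda_n)$.

Assumption (H.3) says that the spin-up is long enough. If the initial state is forgotten geometrically and $\lambda_n\gtrsim1/r$, a sufficiently large multiple of $\log r$ will do. Assumption (H.4) prevents any one run from dominating the loss.

**Theorem 1.** *Under (H.1)–(H.4), the estimator of Algorithm 1 satisfies*
$$\tilde\theta-\hat\theta=T_n+o_p(\lambda_n^{1/2}),\qquad T_n=\frac1n\sum_t(W_t-1)\psi_t,$$
*and $\Sigma^{-1/2}(\tilde\theta-\hat\theta)\to N(0,I_q)$ in distribution.*

### 3.3 Optimal Subsampling

We compare designs by the mean square of the leading term $T_n$. For independent sampling this depends on the scores only through their sizes. For runs it also depends on their serial correlation, which is where model discrepancy enters.

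Fix $h_1,\dots,h_n>0$ and $\eta\in[0,1]$. Let $\mathcal P$ be the set of joint laws of $(\psi_1,\dots,\psi_n)$ such that
$$\mathrm E\|\psi_t\|^2\le h_t^2,\qquad |\mathrm E\,\psi_t^T\psi_{t'}|\le\eta^2h_th_{t'}\quad(t\ne t').$$
A design may depend on $h$ and $\eta$, and is otherwise independent of the scores. Its risk and the minimax risk are
$$R(W)=\sup_{\mathcal P}\mathrm E\|T_n\|^2,\qquad R^*(r)=\inf\{R(W):W\text{ has budget }r\}.$$

**Remark 3.1.** When $J$ converges, replacing $\hat\theta$ and $J$ by their limits changes the $T_n$ of Theorem 1 by $o_p(\Delta^{1/2})$, by (A.1) below. The scores then take the form $(\delta_t+e_t)g_t$, where $g_t$ is nonrandom and $\delta_t=\zeta_t-y_t^s(\theta^*)$ is the discrepancy. If $|\delta_t|\le\delta$, the class $\mathcal P$ covers three cases.

- (a) For designs that ignore the responses, take $h_t^2=(\sigma^2+\delta^2)\|g_t\|^2$ and $\eta^2=\delta^2/(\sigma^2+\delta^2)$.
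- (b) For designs that use absolute residuals, as mV does, condition on them and take $h_t=|\delta_t+e_t|\,\|g_t\|$. A perfect model with symmetric errors has $\eta=0$. If the errors have a symmetric density with a $\kappa$-Lipschitz logarithm, the odds of a positive residual lie in $[e^{-2\kappa\delta},e^{2\kappa\delta}]$, so $\eta=\tanh(\kappa\delta)$ is valid.
- (c) The value $\eta=1$ allows arbitrary fixed scores with $\|\psi_t\|\le h_t$.

For a vector $u\ge0$ define
$$\phi(u)^2=(1-\eta^2)\sum_tu_t^2+\eta^2\Big(\sum_tu_t\Big)^2 ,$$
and let
$$\Phi(h)=\min\Big\{\sum_I\sqrt{|I|+w}\;\phi(u^I)\ :\ u^I\ge0,\ \operatorname{supp}u^I\subset I,\ \sum_Iu^I=h\Big\},\tag{3.1}$$
where $I$ ranges over all runs. This is a second-order cone program. A feasible point with objective value $\Phi'$ defines a design on the runs with $u^I\neq0$, through
$$\omega_t^I=\frac{u_t^I}{h_t},\qquad \nu_I=\frac{r\,\phi(u^I)}{\Phi'\sqrt{|I|+w}} .\tag{3.2}$$
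Finally let $f=r\sum_th_t^2/(\sum_th_t)^2$. This is an effective sampling fraction, equal to $r/n$ when $h$ is constant.

**Theorem 2.** *The design (3.2) has budget $r$ and risk at most $\Phi'^2/(n^2r)$. Moreover, for all $n$, $w$, $\eta$, $h$ and $r>0$,*
$$\big(1-2\sqrt f-f\big)\,\frac{\Phi(h)^2}{n^2r}\ \le\ R^*(r)\ \le\ \frac{\Phi(h)^2}{n^2r}.$$

Thus, for small $f$, no dependence between selections and no choice of weights improves on Algorithm 1 with a solution of (3.1). The lower bound uses only laws with independent scores. For $q=1$, these have the second moments of case (a) with $\delta_t=\pm\delta$.

Now consider mV Poisson subsampling, rescaled to pay for the spin-up:
$$\pi_t=\frac{r\,h_t}{(w+1)\sum_{t'}h_{t'}},\tag{3.3}$$
where we suppose that $\pi_t\le1$. Define
$$c_L^2=(L+w)\Big(\eta^2+\frac{1-\eta^2}{L}\Big),\qquad c=\inf_{L\in\mathbb N}c_L .$$

**Theorem 3.** *The design (3.3) has expected cost between $r(1-f/2)$ and $r$, and risk $(w+1-f)(\sum_th_t)^2/(n^2r)$. As $f\to0$, its risk therefore exceeds the minimax risk by the factor*
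$$\Lambda=(w+1)\Big(\sum_th_t\Big)^2\Big/\Phi(h)^2 .$$

1. *For every $n\ge2$ and every $h$, $\Lambda=1$ if and only if $\eta^2\ge w/(w+2)$.*
2. *The supremum of $\Lambda$ over $n$ and $h$ is $(w+1)/c^2$, and constant $h$ approaches it as $n\to\infty$. For $\eta=0$ it equals $w+1$.*

The threshold does not depend on $h$. In case (a) it reads
$$\delta^2\ \ge\ w\sigma^2/2 .$$
So sampling single observations is optimal only when the discrepancy may be large enough to make a neighbouring observation nearly redundant. For constant $h$ the best run length is about $\sigma\sqrt w/\delta$, in line with the classical rule for two-stage sampling (Cochran, 1977).

### 3.4 Perfect Computer Models

For $\eta=0$ the problem can be solved exactly. Let $A(k)=\sum_{1\le t\le\min(k,n)}h_t^2$. Among all sequences $B(-w),\dots,B(n)$ with
$$A(k)\le B(k)\le A(k+w),\tag{3.4}$$
take the one minimizing $\sum_k\{B(k)-B(k-1)\}^2$. This is the *taut string* between the graph of $A$ and its shift by $w$, and it can be computed in $O(n+w)$ operations (Davies and Kovac, 2001). Put
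$$b_k=B(k)-B(k-1)\quad(1-w\le k\le n),\qquad \beta_t=\min_{k\in D_t}b_k .$$

**Theorem 4.** *Let $\eta=0$ and $0<r<n+w$. All $b_k$ are positive. Choose $\mu$ so that the numbers $p_k=\min(1,\mu\sqrt{b_k})$ sum to $r$. Then*
$$R^*(r)=\frac1{n^2}\sum_kb_k\Big(\frac1{p_k}-1\Big).$$
*This risk is attained by $W_t=1\{U\le\pi_t\}/\pi_t$, where $U$ is uniform on $(0,1)$ and*
$$\pi_t=\min\big(1,\mu\sqrt{\beta_t}\big).$$
*Furthermore $\Phi(h)=\sum_k\sqrt{b_k}$. A solution of (3.1) is $u_t^I=m_Ih_t/\sqrt{\beta_t}$ for $t\in I$, where $m_I$ is the Lebesgue measure of the set of $v>0$ for which $I$ is a maximal interval of $\{t:\sqrt{\beta_t}>v\}$.*

Each observation spreads its mass $h_t^2$ over the steps that it needs, as evenly as the other observations permit. The mV rule is then applied to the steps. For $w=0$ we have $b_t=h_t^2$, and we recover the probabilities of Lv et al. together with the bound of Godambe and Joshi (1965). The design based on a single $U$ has a highly variable cost, so the last part of the theorem, used in Algorithm 1, is the more practical form.

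**Remark 3.2.** The proof of the formula for $R^*(r)$ works for arbitrary windows. The choice $D_t=\{1,\dots,t\}$ gives the cost $\max S$ considered by Quiroz et al. (2026). Then $B$ is the least concave majorant of $A$, and the solution has the form found by Rhee and Glynn (2015) for randomized truncation.

### 3.5 Long Spin-up Periods

We now ask how much is gained by using the $h_t$ at all. Let $(h_t)$ be stationary and ergodic, scaled so that $\mathrm Eh_t^2=1$. The function $\Phi$ is subadditive under concatenation, so $\Phi(h_1,\dots,h_n)/n$ converges to a constant $\bar\Phi$ almost surely and in $L^1$ (Kingman, 1968).

The natural competitor cuts the record into blocks of length $L$ and samples them at equal rates. With the best $L$, its risk is asymptotically $\Phi_{\rm unif}^2/r$, where
$$\Phi_{\rm unif}^2=\inf_L\,(L+w)L^{-2}\,\mathrm E\,\phi(h_1,\dots,h_L)^2 .$$
Let $G_\eta(w)=\bar\Phi^2/\Phi_{\rm unif}^2\le1$. The law of $(h_t)$ stays fixed as $w$ grows. For the sharp rate we need one more assumption.

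- **(H.5)** The sums $V_m=\sum_{t\le m}(h_t^2-1)$ satisfy $\mathrm E|V_m|^\alpha\le Cm^{\alpha/2}$ for some $\alpha>4$. Also, $m^{-1/2}V_{\lfloor m\,\cdot\rfloor}$ converges weakly to $\tau\mathbb B$, where $\mathbb B$ is standard Brownian motion and $\tau>0$.

**Theorem 5.** *For each fixed $\eta>0$, $G_\eta(w)\to1$ as $w\to\infty$. For $\eta=0$, under (H.5),*
$$1-G_0(w)\sim\frac{\pi^2\tau^4}{24\,w^2}.$$

For example, let the errors be normal and let $\|g_t\|$ be constant in case (b). Without spin-up, favouring large residuals reduces the risk by $1-2/\pi$, or about 36%. With spin-up we have $\tau^2=2$, and the largest possible reduction is asymptotic to $\pi^2/(6w^2)$.

## 4 Implementation

Short runs make (3.1) smaller and help (H.4) to hold. Restricting to them loses little, and a very simple design is always within a factor of two. Write $h_\Gamma$ for the restriction of $h$ to a set $\Gamma$.

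**Theorem 6.** *For all $h$, $w$ and $\eta$, the following hold.*

1. *Restricting (3.1) to runs of length at most $M$ increases $\Phi^2$ by a factor of at most $1+w/M$.*
2. *Some partition of the record into consecutive blocks $\Gamma$ of length $w+1$, with the two end blocks possibly shorter, satisfies*
$$\Big\{\sum_\Gamma\sqrt{|\Gamma|+w}\;\phi(h_\Gamma)\Big\}^2\le\frac{2w+1}{w+1}\,\Phi(h)^2 .$$

> **Algorithm 2 (two-step calibration).**
>
> **Step 1.** Obtain bounds $h$ and $\eta$, for instance from a pilot estimate and one pass of the model or of a surrogate.
>
> **Step 2.** Solve (3.1) over runs of length at most $M$. Alternatively, take $u^\Gamma=h_\Gamma$ for the best of the $w+1$ partitions in Theorem 6, which takes $O(n+w)$ operations. Apply Algorithm 1 with (3.2).

The class $\mathcal P$ grows with $h$, and $\Phi$ is monotone and homogeneous. Hence overstating each $h_t$ by a factor of at most $1+\epsilon$ inflates the risk bound by at most $(1+\epsilon)^2$.

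For runs of length at most $M$, (3.2) and $\sum_tu_t^I\le\sqrt M\phi(u^I)$ give $\Delta\le(M+w)^{3/2}\max_th_t/(r\min_th_t)$. So (H.4) holds if $\max h_t/\min h_t$ is bounded, $\lambda_n\gtrsim1/r$, and $M+w$ grows at most like a power of $\log r$.

For standard errors, note that $n^{-2}\sum_IN_I\psi^I(\psi^I)^T/\nu_I^2$ is unbiased for $\Sigma$. Given $\hat\theta$ and $J$, it involves only the selected runs.

## 5 Numerical Examples

The numbers below are evaluations of the formulas above in the limit $f\to0$. No simulation is involved.

**Example 1.** Take constant $h$, a long record and $w=30$ in case (a). Theorem 3 gives the following run lengths and losses.

| $\delta/\sigma$ | 0 | 0.1 | 0.5 | 1 | 2 | 4 |
|---|---|---|---|---|---|---|
| Optimal run length | $\infty$ | 55 | 11 | 5 or 6 | 3 | 1 |
| Loss factor $\Lambda$ of mV subsampling | 31 | 13.1 | 2.77 | 1.48 | 1.08 | 1 |

**Example 2.** Let $\eta=0$. Suppose a storm occurs every $P>w+1$ days, with $h_t=H$ on storm days and $h_t=1$ otherwise, and that $H^2/(w+1)\ge(P-1)/(P-w-1)$. The taut string has slope $H^2/(w+1)$ on each storm's window and slope $(P-1)/(P-w-1)$ between these windows. Each period therefore contributes
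$$H\sqrt{w+1}+\sqrt{(P-1)(P-w-1)}$$
to $\Phi$. For $P=365$, $w=30$ and $H=60$, mV subsampling has 12.0 times the optimal risk, and uniform sampling of long blocks has 3.1 times. For $P=w^2$ and $H=w^{3/2}$, both ratios are asymptotic to $w/4$. So when the information varies on time scales longer than the spin-up, the optimal design can be far better than both.

## 6 Discussion

We have determined the optimal subsampling design for a computer model that needs a spin-up. The answer depends on the model discrepancy, which plays no such role when $w=0$. It ranges from the taut string design for a perfect model to the design of Lv et al. for a sufficiently imperfect one.

The optimality results concern the first-order error of nonnegative unbiased weights that use the scores only through $h$ and $\eta$. Designs that also exploit the signs or directions of the scores are not covered. We have taken $h$ and $\eta$ as given and have not analysed the randomness of a pilot estimate. Finally, the spin-up has a prescribed length. Randomizing that length, in the manner of Rhee and Glynn (2015), leads to a different design problem.

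## SUPPLEMENTARY MATERIAL

## A Technical Proofs

### A.1 Proof of Theorem 1

For fixed vectors $z_t$, independence of the $N_I$ and the Cauchy–Schwarz inequality give
$$\mathrm E\Big\|\frac1n\sum_t(W_t-1)z_t\Big\|^2=\frac1{n^2}\sum_I\frac{\|\sum_t\omega_t^Iz_t\|^2}{\nu_I}\le\frac\Delta n\sum_t\|z_t\|^2.\tag{A.1}$$
Thus $\lambda_n\le\operatorname{tr}\Sigma=O(\Delta)$. By (H.3) and (H.4), $\Delta$, $\lambda_n$ and $\epsilon_n$ all tend to zero.

Let $l^*$ be the weighted loss with the exact outputs $y_t^s$. Since $n^{-1}\sum_tW_t(1+|y_t^p|)=O_p(1)$, its first three derivatives are uniformly $O_p(1)$. For the same reason, $l^*$ and its gradient are uniformly within $O_p(\epsilon_n)$ of the computed loss and its gradient.

By (A.1), $l^*-l\to0$ in probability at each $\theta$. The derivative bound makes this uniform, so (H.1) gives $\tilde\theta-\hat\theta=o_p(1)$. Hence $\tilde\theta$ is interior with probability tending to one, and $\nabla l^*(\tilde\theta)=O_p(\epsilon_n)$.

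Because $\sum_t\psi_t=0$, we have $\nabla l^*(\hat\theta)=-JT_n$. By (A.1), $T_n$ and $\nabla^2l^*(\hat\theta)-J$ are $O_p(\Delta^{1/2})$. Taylor's theorem first gives $\tilde\theta-\hat\theta=O_p(\Delta^{1/2})$, and then
$$\tilde\theta-\hat\theta=T_n+O_p(\Delta+\epsilon_n)=T_n+o_p(\lambda_n^{1/2}).$$

For $z\in\mathbb R^q$ put $x_I=z^T\Sigma^{-1/2}\psi^I/(n\nu_I)$. Then
$$\log\mathrm E\exp(iz^T\Sigma^{-1/2}T_n)=\sum_I\nu_I(e^{ix_I}-1-ix_I)=-\tfrac12\|z\|^2+O\Big(\sum_I\nu_I|x_I|^3\Big).$$
Hölder's inequality gives $\|\psi^I\|^3\le(\sum_t\omega_t^I)^2\sum_t\omega_t^I\|\psi_t\|^3$. So the last sum is at most $\|z\|^3\lambda_n^{-3/2}\Delta^2\,n^{-1}\sum_t\|\psi_t\|^3$, which tends to zero. ∎

### A.2 Proof of Theorem 2

**Upper bound.** The design (3.2) satisfies $\sum_I\nu_I(|I|+w)=r$. Under any law in $\mathcal P$ we have $\mathrm E\|\psi^I\|^2\le\phi(u^I)^2$. Hence $n^2R(W)\le\sum_I\phi(u^I)^2/\nu_I=\Phi'^2/r$.

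**Four elementary facts.**

(F1) The function $\phi$ is homogeneous and subadditive. Hence so is $\Phi$, which is therefore convex on the nonnegative orthant. For disjoint sets $\Gamma_j$ and $u\ge0$, we have $\sum_j\phi(u_{\Gamma_j})^2\le\phi(u_{\cup_j\Gamma_j})^2$.

(F2) If $u\ge0$ is supported on a run of length $L$, then $\sqrt{L+w}\,\phi(u)\ge c_L\sum_tu_t$, with equality when $u$ is constant on the run. Consequently
$$\Phi(h)\ge c\sum_th_t,\qquad c^2\ge\max\{1,\eta^2(w+1)\}.\tag{A.2}$$

(F3) Each maximal interval of $D(S)$ consists of a run $I_j$ and the $w$ steps before it. These runs are disjoint, they cover $S$, and $C(S)=\sum_j(|I_j|+w)$.

(F4) A *random grid of mesh $M$* divides the integers into cells $\Gamma$ of length $M$, with a uniformly distributed offset. On average it cuts a run $I$ into $1+(|I|-1)/M$ pieces. Summing over the nonempty pieces,
$$\mathrm E_{\rm grid}\sum_\Gamma(|I\cap\Gamma|+w)\le(1+w/M)(|I|+w).$$

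**Lower bound.** Let $W$ be any design with budget $r$. We may assume that its coordinates have finite variances, since otherwise its risk is infinite.

Draw a random grid of mesh $M$, and give its cells independent fair signs. Conditionally on these, let $\psi_t$ be $\pm h_t$ times a fixed unit vector. The signs of the $\psi_t$ are independent, with mean $\eta$ times the sign of the cell containing $t$. Each conditional law belongs to $\mathcal P$.

Define the quadratic form $Q(u)=\mathrm E_{\rm grid}\sum_\Gamma\phi(u_\Gamma)^2$, and write $Wh=(W_th_t)_t$. Averaging over the conditional laws gives
$$n^2R(W)\ge\mathrm E\,Q(Wh-h)=\mathrm E\,Q(Wh)-Q(h).\tag{A.3}$$

Let $u\ge0$ have support $S$. Cut the runs $I_j$ of (F3) along the grid. The restrictions of $u$ to the pieces are feasible for $\Phi(u)$. By Cauchy–Schwarz, (F1) and (F4),
$$\Phi(u)\le\mathrm E_{\rm grid}\sum_{j,\Gamma}\sqrt{|I_j\cap\Gamma|+w}\;\phi(u_{I_j\cap\Gamma})\le\sqrt{(1+w/M)\,C(S)\,Q(u)} .$$
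Apply this to $u=Wh$, whose mean is $h$. Jensen's inequality and Cauchy–Schwarz give
$$\Phi(h)\le\mathrm E\,\Phi(Wh)\le\sqrt{(1+w/M)\,r\,\mathrm E\,Q(Wh)}.$$
Therefore $\mathrm E\,Q(Wh)\ge(1-w/M)\Phi(h)^2/r$.

On the other hand, (A.2) and the definition of $f$ give
$$Q(h)\le\{1+\eta^2(M-1)\}\sum_th_t^2\le\Big(1+\frac{M-1}{w+1}\Big)f\,\frac{\Phi(h)^2}{r}.$$
Take $M=\lceil(w+1)/\sqrt f\,\rceil$. Then $w/M\le\sqrt f$ and $(M-1)/(w+1)\le1/\sqrt f$. Substituting into (A.3) completes the proof. ∎

### A.3 Proof of Theorem 3

The risk of (3.3) is $n^{-2}\sum_th_t^2(1/\pi_t-1)$, which equals the stated value. Put $x_k=\sum_{t:k\in D_t}\pi_t$. Step $k$ is simulated with probability between $x_k-x_k^2/2$ and $x_k$. Since $\sum_kx_k=r$ and $\sum_kx_k^2\le(w+1)^2\sum_t\pi_t^2=rf$, the cost bounds follow.

Using only runs of length one shows that $\Phi(h)\le c_1\sum_th_t$, where $c_1^2=w+1$. Moreover,
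$$c_L^2-c_1^2=(L-1)\Big\{\eta^2-\frac{w(1-\eta^2)}L\Big\}.$$

If $\eta^2\ge w/(w+2)$, this is nonnegative for every $L$. Then $c=c_1$, and (A.2) gives $\Lambda=1$.

If $\eta^2<w/(w+2)$, then $c_2<c_1$. Move the amount $m=\min(h_1,h_2)$ from each of the runs $\{1\}$ and $\{2\}$ to the run $\{1,2\}$. By (F2), this lowers the objective by $2m(c_1-c_2)>0$, so $\Lambda>1$.

Finally, (A.2) gives $\Lambda\le(w+1)/c^2$. For constant $h$, a partition into runs of length $L$ gives $\limsup_n\Phi(h)/\sum_th_t\le c_L$ for every $L$. ∎

### A.4 Proof of Theorem 4

**Allocations.** An *allocation* is an array $a_{tk}\ge0$ that vanishes for $k\notin D_t$ and satisfies $\sum_ka_{tk}=h_t^2$. Its *load* at step $k$ is $\sum_ta_{tk}$. The cumulative loads are nondecreasing and satisfy (3.4).

Conversely, given a nondecreasing $B$ satisfying (3.4), let $a_{tk}$ be the length of $(A(t-1),A(t)]\cap(B(k-1),B(k)]$. If this is positive, then $A(k-1)<A(t)$ and $A(t-1)<A(k+w)$, so $k\in D_t$. We thus obtain an allocation with cumulative loads $B$.

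The taut string is nondecreasing. Indeed, passing to its running maximum preserves (3.4) and enlarges no increment in absolute value, and the minimizer is unique. Hence $b$ is the load of an allocation $a$, and it minimizes $\sum_kb_k^2$ among all loads. It follows that
$$a_{tk}>0\quad\Longrightarrow\quad b_k=\beta_t,\tag{A.4}$$
since otherwise moving a little mass to a less loaded step of $D_t$ would reduce $\sum_kb_k^2$. In particular every $\beta_t$ is positive, and hence so is every $b_k$.

**Lower bound.** For $\eta=0$ we have $n^2R(W)=\sum_th_t^2(\mathrm EW_t^2-1)$. Let $p_k'$ be the probability that step $k$ is simulated, so that $\sum_kp_k'\le r$. For $k\in D_t$, Cauchy–Schwarz gives $\mathrm EW_t^2\ge1/\mathrm P(W_t>0)\ge1/p_k'$. Thus
$$\sum_th_t^2\,\mathrm EW_t^2\ge\sum_{t,k}\frac{a_{tk}}{p_k'}=\sum_k\frac{b_k}{p_k'}\ge\sum_k\frac{b_k}{p_k}.$$
The last inequality holds because $p_k$ minimizes $b_k/p+p/\mu^2$ over $p\in(0,1]$, and $\sum_kp_k'\le\sum_kp_k$. Subtracting $\sum_th_t^2=\sum_kb_k$ gives the lower bound.

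**Attainment.** For the stated design, (A.4) gives $\sum_th_t^2/\pi_t=\sum_kb_k/p_k$. Since $\pi_t\le p_k$ for $k\in D_t$, step $k$ is simulated only if $U\le p_k$. So the design has budget $r$.

**The program (3.1).** As $r\to0$, the formula just proved gives $n^2rR^*(r)\to(\sum_k\sqrt{b_k})^2$. Comparison with Theorem 2 shows that $\Phi(h)=\sum_k\sqrt{b_k}$.

The proposed $u^I$ are feasible because $\sum_{I\ni t}m_I=\sqrt{\beta_t}$. Suppose $t<t''<t'$ and $t'-t\le w+1$. Then $D_{t''}\subset D_t\cup D_{t'}$, so $\beta_{t''}\ge\min(\beta_t,\beta_{t'})$. Hence the sets $D(I)$, for the maximal intervals $I$ of $\{t:\sqrt{\beta_t}>v\}$, are disjoint subsets of $\{k:\sqrt{b_k}>v\}$. Integrating over $v$ gives $\sum_Im_I(|I|+w)\le\Phi(h)$.

By (A.4), we also have
$$\sum_I\frac{\phi(u^I)^2}{m_I}=\sum_t\frac{h_t^2}{\sqrt{\beta_t}}=\sum_k\sqrt{b_k}=\Phi(h).$$
Cauchy–Schwarz now bounds the objective by $\Phi(h)$. ∎

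### A.5 Proof of Theorem 5

**The case $\eta>0$.** By (A.2), $\bar\Phi^2\ge\eta^2(w+1)(\mathrm Eh_1)^2$. With $\bar h_L=L^{-1}\sum_{t\le L}h_t$, we have $\Phi_{\rm unif}^2\le(L+w)(1/L+\eta^2\,\mathrm E\bar h_L^2)$. Let $w\to\infty$ and then $L\to\infty$. The mean ergodic theorem gives $\mathrm E\bar h_L^2\to(\mathrm Eh_1)^2$, so $G_\eta(w)\to1$.

**The case $\eta=0$.** Here $\Phi_{\rm unif}=1$, so $G_0(w)=\bar\Phi^2$. For a real sequence $\xi$ and $K>0$, define the upward truncated variation
$$F_n(\xi,K)=\max\sum_j\Big(\sum_{t\in I_j}\xi_t-K\Big),$$
where the maximum is over all families of disjoint runs, including the empty family.

Splitting the record into two parts lowers this quantity by an amount between $0$ and $K$. So for stationary integrable $\xi$, the limit $\bar F(\xi,K)=\lim_n\mathrm EF_n/n$ exists, and for every $m$,
$$\mathrm EF_m/m\le\bar F\le(\mathrm EF_m+K)/m.\tag{A.5}$$
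The complement of $j$ disjoint runs consists of at most $j+1$ runs. Hence $|F_n(\xi,K)-F_n(-\xi,K)-\sum_t\xi_t|\le K$, and
$$\bar F(\xi,K)=\bar F(-\xi,K)+\mathrm E\xi_1.\tag{A.6}$$

**Lemma A.1.** *Let $Z$ be a stationary sequence whose partial sums $V_m$ satisfy the two conditions of (H.5). For $y>0$ and $K\ge w/2$, put $\chi=\bar F(Z-y/w,K)$. There is a constant $C$, free of $w$, $y$ and $K$, such that:*

1. *$w\chi\le Cy^{1-\alpha/2}$;*
2. *$w\chi\le C$ if $K\le2w$;*
3. *$w\chi\to y/(e^{2y/\tau^2}-1)$ if $w\to\infty$ with $y$ fixed and $K/w\to1$.*

*Proof.* Let $\operatorname{osc}_{ji}$ be the oscillation of $V$ on $[i2^j,(i+2)2^j]$. We use the maximal inequality of Serfling (1970): for stationary increments and $\alpha>2$, a bound $\mathrm E|V_m|^\alpha\le Cm^{\alpha/2}$ for all $m$ implies $\mathrm E\max_{k\le m}|V_k|^\alpha\le C'm^{\alpha/2}$. Thus $\mathrm E\operatorname{osc}_{ji}^\alpha\le C2^{j\alpha/2}$.

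Among disjoint runs $\{a+1,\dots,a'\}$ with length in $(2^{j-1},2^j]$, at most two have $a\in[i2^j,(i+1)2^j)$. Therefore
$$F_n\le2\sum_{j\ge0:\,2^j<2n}\ \sum_{0\le i<n/2^j}\Big(\operatorname{osc}_{ji}-\frac{2^{j-1}y}w-\frac w2\Big)_+ .\tag{A.7}$$
The inner sum has at most $2n/2^j$ terms. Using $(x-z)_+\le x^\alpha z^{1-\alpha}$, we get
$$\chi\le C\sum_{j\ge0}2^{j(\alpha/2-1)}\Big(\frac{2^jy}w+w\Big)^{1-\alpha}.$$
Splitting the sum at $2^j=w^2/y$ leaves two geometric series, each at most $Cw^{-1}y^{1-\alpha/2}$. This proves part 1.

Next apply Minkowski's inequality to (A.7), together with $(x-z)_+^2\le x^\alpha z^{2-\alpha}$. Since $\alpha>4$,
$$(\mathrm EF_n^2)^{1/2}\le Cnw^{1-\alpha/2}\sum_{2^j<2n}2^{j(\alpha/4-1)}\le Cn^{\alpha/4}w^{1-\alpha/2}.$$
So for each integer $d\ge1$, the variables $F_{dw^2}/w$ are bounded in $L^2$. Part 2 follows from (A.5) with $m=w^2$.

For a path $x$ on $[0,d]$, let $\mathcal F_d(x,K)$ be the supremum of $\sum_j\{x(t_j')-x(t_j)-K\}$ over non-overlapping intervals $[t_j,t_j']$. If $x$ is continuous, then $\mathcal F_d(x,\cdot)$ is finite and convex on $(0,\infty)$, hence continuous. If $\|x'-x\|_\infty\le\epsilon$ and $|K'-K|\le\epsilon$, then $\mathcal F_d(x',K')$ lies between $\mathcal F_d(x,K+3\epsilon)$ and $\mathcal F_d(x,K-3\epsilon)$. So $\mathcal F_d$ is jointly continuous at continuous paths.

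The continuous mapping theorem and the $L^2$ bound now give
$$\mathrm EF_{dw^2}/w\to E_d:=\mathrm E\,\mathcal F_d\big((\tau\mathbb B_t-yt)_{t\le d},\,1\big).$$
By (A.5), every limit point of $w\chi$ lies in $[E_d/d,(E_d+1)/d]$, for every $d$. Hence $w\chi$ converges, and its limit depends only on $y$ and $\tau$.

To evaluate the limit, we may take the $Z_t$ to be independent and equal to $\pm\tau$ with equal probabilities. Put $\xi_t=Z_t-y/w$, $F_0=0$, and
$$X_t=\max_{0\le j\le t}(F_j+\xi_{j+1}+\dots+\xi_t)-F_t.$$
According to whether or not a run ends at $t$, we obtain
$$F_t-F_{t-1}=Y_t^+:=(X_{t-1}+\xi_t-K)_+,\qquad X_t=\min\{K,(X_{t-1}+\xi_t)_+\}.$$
Let $Y_t^-=(-X_{t-1}-\xi_t)_+$, so that $X_t=X_{t-1}+\xi_t-Y_t^++Y_t^-$. Since $X_t$ is bounded, the long-run averages of $\mathrm EY_t^+$ and $\mathrm EY_t^-$ are $\chi$ and $\chi+y/w$.

For large $w$, choose $\gamma>0$ with $\mathrm Ee^{\gamma\xi_1}=1$. This means $\log\cosh(\gamma\tau)=\gamma y/w$, so $\gamma w\to2y/\tau^2$. We have the identity
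$$e^{\gamma(X_{t-1}+\xi_t)}-e^{\gamma X_t}=e^{\gamma K}(e^{\gamma Y_t^+}-1)-(1-e^{-\gamma Y_t^-}).$$
The expectations of the left side telescope in $t$, so their long-run average is zero. Since $Y_t^\pm\le\tau+y/w$, it follows that $e^{\gamma K}\chi=\{1+O(\gamma)\}(\chi+y/w)$. This proves part 3. ∎

We return to the theorem. For $v>0$ we claim that
$$\sum_k(b_k-v)_+=\max_S\Big\{\sum_{t\in S}h_t^2-vC(S)\Big\}=F_n(h^2-v,\,vw).\tag{A.8}$$
For every $S$ we have $\sum_{t\in S}h_t^2\le\sum_{k\in D(S)}b_k$, so the maximum is at most the left side. For $S=\{t:\beta_t>v\}$, (A.4) gives $\sum_{t\in S}h_t^2=\sum_{b_k>v}b_k$ and $D(S)\subset\{k:b_k>v\}$. This proves the first equality. The second follows from (F3) and the bound $C(\bigcup_jI_j)\le\sum_j(|I_j|+w)$.

Now use the identity $\sqrt b=\frac14\int_0^\infty\min(b,v)\,v^{-3/2}\,dv$. By (A.8), $n^{-1}\mathrm E\sum_k\min(b_k,v)$ converges to $1-\bar F(h^2-v,vw)$, and it is at most $\min\{1,(w+1)v\}$. Theorem 4 and dominated convergence give
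$$1-\bar\Phi=\frac14\int_0^\infty\chi(v)\,v^{-3/2}\,dv,\qquad \chi(v)=\bar F(h^2-v,vw)-(1-v)_+ .$$
By (A.6), $\chi(v)=\bar F(v-h^2,vw)$ for $v\le1$. So for $v=1+x/w\ge1/2$ with $x\ne0$, Lemma A.1 applies with $Z=\operatorname{sign}(x)(h^2-1)$, $y=|x|$ and $K=w+x$.

For $w\ge2$, parts 1 and 2 bound $w\chi(1+x/w)$ by $C\min(1,|x|^{1-\alpha/2})$, which is integrable because $\alpha>4$. Part 3 and dominated convergence then give
$$w^2\int_{1/2}^\infty\chi(v)\,v^{-3/2}\,dv\to2\int_0^\infty\frac{y\,dy}{e^{2y/\tau^2}-1}=\frac{\pi^2\tau^4}{12}.$$

For $v\le1/2$, the ratio $\chi(v)/v=\bar F(1-h^2/v,w)$ is nondecreasing in $v$. Part 1 therefore gives $\chi(v)\le2v\chi(1/2)\le Cvw^{-\alpha/2}$, so this range contributes $o(w^{-2})$.

Thus $1-\bar\Phi\sim\pi^2\tau^4/(48w^2)$, and $1-\bar\Phi^2\sim\pi^2\tau^4/(24w^2)$. ∎

### A.6 Proof of Theorem 6

Let $(u^I)$ solve (3.1), and cut every run along a random grid of mesh $M$. By Cauchy–Schwarz, (F1) and (F4),
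$$\mathrm E_{\rm grid}\sum_\Gamma\sqrt{|I\cap\Gamma|+w}\;\phi(u_\Gamma^I)\le\sqrt{1+w/M}\,\sqrt{|I|+w}\;\phi(u^I).$$
Sum over $I$ and choose the best offset. Merging pieces that occupy the same interval cannot increase the objective. This proves part 1.

For part 2 take $M=w+1$. A run $I$ then has $(|I|+w)/(w+1)$ pieces on average. By subadditivity, Cauchy–Schwarz and (F1),
$$\mathrm E_{\rm grid}\sum_\Gamma\phi(h_\Gamma)\le\sum_I\mathrm E_{\rm grid}\sum_\Gamma\phi(u_\Gamma^I)\le\sum_I\sqrt{\frac{|I|+w}{w+1}}\;\phi(u^I)=\frac{\Phi(h)}{\sqrt{w+1}} .$$
Since $|\Gamma|+w\le2w+1$, the best offset gives the result. ∎
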